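# Convergence rates of an interior point method for linear optimal control problems with terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weiser proved that a short step primal-dual interior point method converges linearly in function space for linear optimal control problems with pointwise control constraints. We ask what remains of this result when finitely many components of the final state are prescribed.

One such condition can destroy linear convergence, even for polynomial data. On average, however, little is lost. Let the data be bounded and measurable, and let the control polytopes be uniformly bounded and well-conditioned. Started near the central path, with exact Newton steps and an adaptive stepsize, the method reduces the duality gap parameter from 1 to $\epsilon$ in $\mathcal O(\log^2(1/\epsilon))$ steps, on average over the targets that keep a fixed distance from the boundary of the reachable set. The bound is mesh independent, and the exponent 2 is sharp.

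For bound constraints and analytic data without singular arcs, a constant stepsize gives linear convergence for almost every target.

**Keywords:** linear optimal control, terminal constraints, interior point methods, mesh independence, average case analysis

**AMS classification:** 90C51, 49N05, 49M15, 65K05

## 1 Introduction

The standard complexity bound for short step primal-dual interior point methods grows like the square root of the number of inequalities (see WRIGHT [18]). For an optimal control problem discretized on $N$ cells it gives $\mathcal O(\sqrt N\log(1/\epsilon))$ steps, and in function space it gives nothing.

WEISER [16] showed that for linear control constrained problems the factor $\sqrt N$ can be dropped. His boundary conditions determine a state for every control. As he points out, the problem then splits into independent linear programs, one for each time. Steering the system to a given target is not covered, since this couples all times.

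We add $m$ terminal conditions and keep the logarithmic barrier and the Newton direction. The convergence rate then depends on the target.

- For a single integrator with polynomial cost and a particular target, short step methods need at least order $\epsilon^{-\gamma}$ steps, where $\gamma$ can be arbitrarily close to $1/2$. Mesh independence fails as well (Theorem 5 and Remark 2).
- Under the boundedness and conditioning requirements of Assumption 1, an adaptive stepsize needs $\mathcal O(\log^2(1/\epsilon))$ Newton steps on average over the targets away from the boundary of the reachable set (Theorem 2). This is the main result. Only the $m$ target coordinates are averaged over, and no continuity, nondegeneracy or switching structure is assumed. The exponent 2 cannot be lowered (Theorem 5).
- For bound constraints, a constant stepsize suffices if the dual function grows quadratically and two integrals involving the switching function are bounded (Theorem 3). For analytic data without singular arcs this holds for almost every target (Theorem 4). The proof rests on a cancellation between the upper and the lower bound. Listing one bound twice can destroy linear convergence for every interior target (Theorem 5).

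As in [16], a starting point near the central path is taken as given. Unlike [16], we use exact Newton steps. Our constants grow rapidly with $m$ and are not meant as practical values.

The later function space convergence rates of WEISER [17], SCHIELA AND WEISER [12], and ULBRICH AND ULBRICH [15] rest on second order coercivity, which the problems considered here lack. MALISANI [7] proves convergence of barrier solutions for control affine problems.

For discretized problems with bound constraints, the reweighted barrier of LEE AND SIDFORD [6] reduces the dependence on $N$ to a power of $\log N$. The universal barrier of NESTEROV AND NEMIROVSKII [10] removes it at the price of volume computations, and so do cutting plane methods applied to the dual. None of these follows the standard central path. For the related class of two-stage stochastic programs, MEHROTRA AND ÖZEVIN [9] obtain a bound independent of the number of scenarios under a probabilistic self-concordance assumption.

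Among average case results, the smoothed analysis of DUNAGAN, SPIELMAN, AND TENG [5] retains the square root factor. DEDIEU, MALAJOVICH, AND SHUB [2] bound the mean Euclidean curvature of the central path independently of the number of inequalities, but they average over the signs of all inequalities and do not count steps. For lower bounds in finite dimensions we refer to TODD AND YE [14] and, for the effect of repeated constraints, to DEZA, NEMATOLLAHI, AND TERLAKY [3].

Our stepsize is a variant of the curvature of SONNEVEND, STOER, AND ZHAO [13]. It is measured in a local norm that dominates the maximum norm and in which the Newton projection is bounded. The mixed norm of [6] serves the same purpose but is constructed differently.

Section 2 introduces the problem, the algorithm and the norm. Section 3 analyzes a single Newton step. Adaptive and constant stepsizes are treated in Sections 4 and 5, and lower bounds in Section 6.

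**Notation.** We write $f*g$ and $f/g$ for componentwise products and quotients, $\mathbf f$ for multiplication by $f$, and $\mathbf 1$ for the all-ones function. Euclidean and spectral norms and Lebesgue measure are denoted by $|\cdot|$, and $\|f\|_\infty=\operatorname{ess\,sup}_t\max_i|f_i(t)|$. Unmarked integrals are over $t\in[0,1]$. In Sections 2–4, the constants $C$ and those hidden in $\lesssim$ and $\asymp$ depend only on the numbers $m,n_u,n_\eta,\alpha$ introduced below.

## 2 Primal-dual interior point method

**Setting.** We minimize $\int (J_u^Tu+J_y^Ty)$ subject to a well-posed linear boundary value problem for the state $y$, to the control constraints $Gu+b\ge0$, and to the additional condition $Ey(1)=d\in\mathbb R^m$. The state is an affine function of the control. Up to additive constants in the cost and in $d$, the problem therefore reads

$$\text{minimize }\int c^Tu\quad\text{subject to}\quad\int Au=d,\qquad w:=Gu+b\ge0\ \text{ a.e.}\tag{1}$$

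Here $u(t)\in\mathbb R^{n_u}$ and $w(t)\in\mathbb R^{n_\eta}$. The state and adjoint equations are linear, so their elimination does not change feasible Newton iterates.

**Assumption 1.** The functions $c,A,G,b$ are measurable, and there is $\alpha\ge1$ such that for almost all $t$:

1. $|c|,|A|,|G|,|b|\le\alpha$ and $b\ge\mathbf 1/\alpha$;
2. $Gu+b\ge0$ implies $|u|\le\alpha$;
3. every invertible $n_u\times n_u$ submatrix of $G$ has an inverse of norm at most $\alpha$.

The target $d$ lies in the interior of the reachable set $\mathcal R=\{\int Au: Gu+b\ge0\}$.

This assumption is in force throughout. Any fixed polytope containing the origin in its interior is admitted. Data that are piecewise constant on a grid have a piecewise constant central path, and Newton steps preserve this structure. Thus discretized problems are included.

For a positive diagonal matrix $\mathbf D$, the matrix $(G^T\mathbf DG)^{-1}G^T\mathbf D$ is a convex combination of the inverses in item 3, padded with zero columns (see BEN-TAL AND TEBOULLE [1]). Hence

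$$|(G^T\mathbf DG)^{-1}G^T\mathbf D|\le\alpha,\qquad\text{and in particular}\quad |G\xi|\ge|\xi|/\alpha.\tag{2}$$

**Central path.** An *interior point* is a triple $v=(u,\nu,\eta)\in L_\infty^{n_u}\times\mathbb R^m\times L_\infty^{n_\eta}$ such that $w$ and $\eta$ have positive lower bounds and

$$\int Au=d,\qquad G^T\eta=s:=c-A^T\nu .$$

We put $\tau=\eta*w$ and call $v$ *balanced* if $\mu/2\le\tau\le2\mu$ for some $\mu>0$. The duality gap is then at most $2n_\eta\mu$. Define

$$\mathbf D=\boldsymbol\eta\mathbf w^{-1},\quad K=(G^T\mathbf DG)^{-1},\quad B=AKG^T\boldsymbol\eta,\quad H=\int AKA^T=\int B\boldsymbol\tau^{-1}B^T .$$

The matrix $H$ is positive definite, since $\mathcal R$ is not contained in a hyperplane. For $0<\delta\le1$, let $\mathcal R_\delta$ be the set of targets whose closed $\delta$-neighborhood lies in $\mathcal R$.

**Lemma 1.** *For $d\in\mathcal R_\delta$ and $0<\mu\le1$ there is a unique interior point $v(\mu)$ with $\tau=\mu\mathbf 1$. Its multiplier satisfies $|\nu|\le C/\delta$ and solves $\Phi(\nu,\mu)=d$, where $\Phi(\cdot,\mu)$ is an injective $C^1$ map, independent of $d$, with derivative $H$.*

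*Proof.* For given $\nu$, the equations $G^T\eta=s$ and $\eta*w=\mu\mathbf 1$ say that $u(t)$ is the unique minimizer of $s^Tu-\mu\sum_i\log w_i$. Since $\eta^Tb=n_\eta\mu-s^Tu$, both $\eta$ and $w$ are bounded, and hence both have positive lower bounds. Put $\Phi(\nu,\mu)=\int Au$. From $\partial u/\partial s=-K$ we get $\partial_\nu\Phi=H$, so $\Phi(\cdot,\mu)$ is the gradient of a strictly convex function.

For $\nu\neq0$ choose an admissible control $\bar u$ with $\int A\bar u=d+\delta\nu/|\nu|$. Integrating $s^T(u-\bar u)=\eta^T(w-\bar w)\le n_\eta\mu$ gives

$$\nu^T(\Phi(\nu,\mu)-d)\ge\delta|\nu|-C.$$

This yields existence and the bound on $\nu$. $\square$

**Newton step.** For $f\in L_\infty^{n_\eta}$ consider the system

$$\eta*G\Delta u+w*\Delta\eta=\tau*f,\qquad G^T\Delta\eta+A^T\Delta\nu=0,\qquad\int A\Delta u=0.\tag{3}$$

Elimination gives $\Delta\nu=-H^{-1}\int Bf$ and $\Delta u=K(G^T\boldsymbol\eta f+A^T\Delta\nu)$. The relative increments are $G\Delta u/w=Pf$ and $\Delta\eta/\eta=f-Pf$, where

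$$P=P_0-Q,\qquad P_0=\mathbf w^{-1}GKG^T\boldsymbol\eta,\qquad Qf=\boldsymbol\tau^{-1}B^TH^{-1}\int Bf .$$

Thus $P$ is the projection onto $\mathbf w^{-1}X$ along $\boldsymbol\eta^{-1}Y$, with the fixed subspaces

$$X=\Big\{G\Delta u:\int A\Delta u=0\Big\},\qquad Y=\{\Delta\eta:G^T\Delta\eta\in A^T\mathbb R^m\}.$$

**Algorithm 1.**

> initialize $\mu^0=1$ and an interior point $v^0$
>
> for $k=0,1,\dots$:
>
> - choose a stepsize $\sigma^k$ and set $\mu^{k+1}=(1-\sigma^k)\mu^k$
> - solve (3) at $v^k$ with $f=\mu^{k+1}/\tau^k-\mathbf 1$
> - set $v^{k+1}=v^k+\Delta v$

**Local norm.** The terminal conditions contribute the operator $Q$, which is not uniformly bounded in $L_\infty$. We therefore build it into the norm. Let $\mathcal S_v$ be the set of measurable $n_\eta\times n_\eta$ matrix functions with $|S_{ij}|\le\min\{w_i/w_j,w_j/w_i\}$. Define

$$\|f\|_v=\sup\big\{\|QS_1\cdots QS_kf\|_\infty:\ 0\le k\le m^2,\ S_1,\dots,S_k\in\mathcal S_v\big\}.$$

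This norm is finite on $L_\infty^{n_\eta}$. The set $\mathcal S_v$ contains $I$, is stable under multiplication by diagonal matrices with entries in $[-1,1]$, and satisfies $\mathcal S_v\mathcal S_v\subset n_\eta\mathcal S_v$. Consequently,

$$\|f\|_\infty\le\|f\|_v,\qquad\|g*f\|_v\le\|g\|_\infty\|f\|_v,\qquad\|Sf\|_v\le n_\eta\|f\|_v\quad(S\in\mathcal S_v).\tag{4}$$

The stepsize will be governed by

$$\kappa(v)=\big(1+\|p*(\mathbf 1-p)\|_v\big)^{1/2},\qquad p=P\mathbf 1 .$$

Note that $\|p\|_\infty\le 2\kappa(v)$ and $\|\mathbf 1-p\|_\infty\le2\kappa(v)$. With the $m\times m$ matrices $M(S)=H^{-1}\int BS\boldsymbol\tau^{-1}B^T$ we have $M(I)=I$ and, for $k\ge1$,

$$QS_1\cdots QS_kf=\boldsymbol\tau^{-1}B^TM(S_1)\cdots M(S_{k-1})H^{-1}\int BS_kf.\tag{5}$$

**Remark 1.** The sets $\{M(S)\}$ and $\{\int BSf\}$ are symmetric, convex and of dimension at most $m^2$. Up to a constant factor in (5), each can be replaced by a basis, found by successively maximizing linear functionals that vanish on the elements already chosen. Such a maximization only fixes the signs of the $S_{ij}(t)$. On $N$ cells, an upper estimate of $\kappa$ within a constant factor therefore costs $\mathcal O(N)$ operations. It may replace $\kappa$ in the stepsize rule below.

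## 3 Newton Corrector

We first show that $P$ is bounded in the local norm, and then that the norm and $\kappa$ change by at most a constant factor in one step.

**Boundedness of the projection.** The following lemma explains why the products in the norm can be cut off at length $m^2$.

**Lemma 2.** *Let $\mathcal M\ni I$ be a set of $m\times m$ matrices whose operator norms with respect to some inner product are at most $\gamma$. For $\xi,\zeta\in\mathbb R^m$ let $\pi_k=\sup_{M_i\in\mathcal M}|\xi^TM_1\cdots M_k\zeta|$. Then*

$$\pi_{m^2}\le C(m,\gamma)\max_{0\le k<m^2}\pi_k.$$

*Proof.* We may assume that $\mathcal M$ is closed. Choose a basis $E_1,\dots,E_l\in\mathcal M$ of its span with maximal volume. By Cramer's rule, all elements of $\mathcal M$ have coefficients in $[-1,1]$ with respect to this basis. With $T=\sum_iE_i\otimes E_i$, the numbers

$$t_k=(\xi\otimes\xi)^TT^k(\zeta\otimes\zeta)=\sum_{i_1,\dots,i_k}(\xi^TE_{i_1}\cdots E_{i_k}\zeta)^2$$

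thus satisfy $l^{-k}\pi_k^2\le t_k\le l^k\pi_k^2$. The matrix $T$ has order $m^2$ and spectral radius at most $m^2\gamma^2$. The coefficients of its characteristic polynomial are therefore bounded in terms of $m$ and $\gamma$, and the Cayley–Hamilton theorem gives $t_{m^2}\le C(m,\gamma)\max_{k<m^2}t_k$. $\square$

**Lemma 3.** *At a balanced point, $P_0\in C\mathcal S_v$, the columns of $B$ satisfy $|B_j|\le Cw_j$, and each $M(S)$ has norm at most $2n_\eta$ in the inner product given by $H$. Moreover,*

$$\|Pf\|_v\le C\|f\|_v.$$

*Proof.* The first two claims follow from (2), from $\eta_j/\eta_i\le4w_i/w_j$, and from

$$(P_0)_{ij}=(GKG^T\mathbf D)_{ij}\frac{w_j}{w_i}=(\mathbf DGKG^T)_{ij}\frac{\eta_j}{\eta_i},\qquad B=AKG^T\mathbf D\mathbf w .$$

The third follows from $H=\int B\boldsymbol\tau^{-1}B^T$, the bound $|\boldsymbol\tau^{1/2}S\boldsymbol\tau^{-1/2}|\le2n_\eta$, and the Cauchy–Schwarz inequality.

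By (4), $P_0$ is bounded in $\|\cdot\|_v$. For $k<m^2$ we have $\|QS_1\cdots QS_kQf\|_\infty\le\|f\|_v$ by definition. Lemma 2 and (5), with $\xi=B_i(t)/\tau_i(t)$ and $\zeta=H^{-1}\int Bf$, extend this to $k=m^2$ up to a constant. Hence $Q$ is bounded as well. $\square$

**Stability of the local norm.**

**Lemma 4.** *There is a constant $h_0>0$ with the following property. Let $v,v'$ be balanced points with $w'=w*(\mathbf 1+x)$ and $\eta'=\eta*(\mathbf 1+z)$. If*

$$h:=\sigma\kappa(v)+\|x+\sigma p\|_v+\|z+\sigma(\mathbf 1-p)\|_v\le h_0$$

*for some $\sigma\ge0$, then $\|\cdot\|_{v'}\asymp\|\cdot\|_v$ and $\kappa(v')\asymp\kappa(v)$.*

*Proof.* Primes refer to $v'$, and $\kappa=\kappa(v)$. We have $\|x\|_\infty,\|z\|_\infty\le2h$. The function $(\mathbf 1+x)*P'f$ lies in the range of $P$, and $(\mathbf 1+z)*(f-P'f)$ lies in its kernel. Therefore

$$P'f-Pf=P[z*(f-P'f)]-(I-P)[x*P'f].\tag{6}$$

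For small $h_0$, Lemma 3 and (4) give $\|P'f\|_v\le C\|f\|_v$. Since $\mathcal S_{v'}\subset C\mathcal S_v$, the elements of $\mathcal S_{v'}$ and the operator $Q'=P_0'-P'$ are bounded in $\|\cdot\|_v$. This proves $\|f\|_{v'}\le C\|f\|_v$. So far we have only used that $\|x\|_\infty$ and $\|z\|_\infty$ are small, so the reverse inequality follows by symmetry.

Now take $f=\mathbf 1$ in (6) and put $e=p'-p$. From $P(\mathbf 1-p)=0$ and $(I-P)p=0$ we obtain

$$P[(\mathbf 1-p)^2]=-P[p*(\mathbf 1-p)],\qquad(I-P)[p^2]=-(I-P)[p*(\mathbf 1-p)].$$

Splitting off $-\sigma p$ from $x$ and $-\sigma(\mathbf 1-p)$ from $z$, we find

$$\|e\|_v\lesssim\sigma\kappa^2+\kappa\|x+\sigma p\|_v+\kappa\|z+\sigma(\mathbf 1-p)\|_v+h\|e\|_v .$$

Hence $\|e\|_v\lesssim h\kappa$. The difference $p'*(\mathbf 1-p')-p*(\mathbf 1-p)=e*(\mathbf 1-2p-e)$ thus has $\|\cdot\|_v$-norm at most $Ch\kappa^2\le\kappa^2/2$. Together with the equivalence of the norms, this proves the claim. $\square$

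**Newton convergence.**

**Theorem 1.** *There are constants $h_1,C_1>0$ with the following property. Let $v$ be an interior point, $0<\mu\le1$, $\sigma\ge0$, and*

$$h:=\sigma\kappa(v)+\|\mu/\tau-\mathbf 1\|_v\le h_1 .$$

*Then the Newton step for $\mu^+=(1-\sigma)\mu$ leads to an interior point $v^+$ with*

$$\|\mu^+/\tau^+-\mathbf 1\|_{v^+}\le C_1h^2.$$

*Moreover, $\kappa(v(\mu^+))\asymp\kappa(v)$.*

*Proof.* For small $h_1$ the point $v$ is balanced. With $q=(1-\sigma)(\mu/\tau-\mathbf 1)$, the right hand side in (3) is given by $f=-\sigma\mathbf 1+q$. The relative increments are

$$x=-\sigma p+Pq,\qquad z=-\sigma(\mathbf 1-p)+(I-P)q .$$

By Lemma 3 and (4), $\|x\|_\infty,\|z\|_\infty\lesssim h$ and

$$\|x*z\|_v\lesssim\sigma^2\kappa(v)^2+\sigma\kappa(v)\|q\|_v+\|q\|_v^2\le h^2 .$$

Since $\tau^+=\mu^+\mathbf 1+\tau*x*z$, the point $v^+$ is interior and balanced, and Lemma 4 applies to $v$ and $v^+$. The first claim follows from $\mu^+/\tau^+-\mathbf 1=-(\tau/\tau^+)*x*z$. We also obtain $\kappa(v^+)\asymp\kappa(v)$.

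Continue from $v_0=v^+$ with Newton steps for the fixed parameter $\mu^+$. The residuals $r_j=\|\mu^+/\tau_j-\mathbf 1\|_{v_j}$ satisfy $r_{j+1}\le C_1r_j^2$, and successive norms differ by at most a factor $C$. For small $h_1$, the relative increments therefore satisfy

$$\sum_j(\|x_j\|_{v^+}+\|z_j\|_{v^+})\le\sum_jC^{j+1}r_j\lesssim h .$$

By (4), the products $\prod_j(\mathbf 1+x_j)$ and $\prod_j(\mathbf 1+z_j)$ converge and differ from $\mathbf 1$ by $\mathcal O(h)$ in $\|\cdot\|_{v^+}$. Thus $v_j$ converges to an interior point with $\tau=\mu^+\mathbf 1$, which is $v(\mu^+)$. Lemma 4 with $\sigma=0$ gives $\kappa(v(\mu^+))\asymp\kappa(v^+)$. $\square$

Fix $\theta=\min\{h_1/2,\,1/(4C_1),\,1/5\}$, and call $v^0$ *centered* if $\|\mu^0/\tau^0-\mathbf 1\|_{v^0}\le\theta$. Induction gives

**Corollary 1.** *If $v^0$ is centered and $0\le\sigma^k\le\theta/\kappa(v^k)$ in each step, then Algorithm 1 is well defined and $\|\mu^k/\tau^k-\mathbf 1\|_{v^k}\le\theta$ for all $k$. Moreover, $\kappa(v^k)\asymp\kappa(v(\mu))$ for $\mu^{k+1}\le\mu\le\mu^k$.*

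## 4 Adaptive Continuation

It remains to bound $\kappa$ on the central path. For individual targets it can be large. We will estimate it by a quotient with denominator $\det H$. This denominator disappears on integration over the targets, because by Lemma 1 it is the Jacobian of $\nu\mapsto d$.

The first step is a version of Cramer's rule for matrix products.

**Lemma 5.** *Let $H$ be symmetric positive definite, and let $\mathcal M\ni I$ be a set of matrices of norm at most $\gamma$ in the inner product given by $H$. Let $Z\subset\mathbb R^m$ contain $HM\xi$ for all $M\in\mathcal M$ and $|\xi|=1$. Then, for $k\le m^2$, $M_i\in\mathcal M$ and $r\in\mathbb R^m$,*

$$|M_1\cdots M_kH^{-1}r|\le\frac{C(m,\gamma)}{\det H}\,[r],\qquad[r]:=\sup_{z_j\in Z}|\det(r,z_2,\dots,z_m)| .$$

*Proof.* We may assume that $\mathcal M$ and $Z$ are closed and that $H=\operatorname{diag}(\lambda_j)$. Put

$$\tilde M=H^{1/2}MH^{-1/2},\qquad\tilde r=H^{-1/2}r,\qquad\Gamma_{ij}=\max_{M\in\mathcal M}|\tilde M_{ij}|/\gamma\le1 .$$

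To an index sequence $j_0,\dots,j_l$ assign the weight $|\tilde r_{j_0}|\Gamma_{j_1j_0}\cdots\Gamma_{j_lj_{l-1}}$. Fix $i$ and let $\epsilon_0=1/(2\,m!)$. Among the sequences of any length that end in $i$, choose one that maximizes $\epsilon_0^l$ times the weight. Let $\pi_p$ be the weight of its initial part $j_0,\dots,j_p$, and put $\pi_{-1}=1$. Expanding the matrix product gives

$$|(M_1\cdots M_kH^{-1}r)_i|\le(m\gamma/\epsilon_0)^k\lambda_i^{-1/2}\pi_l.\tag{7}$$

We may assume $\pi_l>0$. By maximality, the indices $j_p$ are then distinct.

For $1\le p\le l$ choose $L_p\in\mathcal M$ attaining $\Gamma_{j_pj_{p-1}}$. Let $W$ be the $m\times m$ matrix with the columns

$$\tilde r,\qquad\gamma^{-1}\tilde L_pe_{j_{p-1}}\quad(1\le p\le l),\qquad e_j\quad(j\notin\{j_0,\dots,j_l\}),$$

where the $e_j$ are the unit vectors. Up to sign, $\det W$ equals the determinant of the submatrix $(W'_{qp})_{q,p=0}^l$ formed by the rows $j_0,\dots,j_l$ and the first $l+1$ columns. We claim that

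$$|W'_{qp}|\,\frac{\pi_{p-1}}{\pi_q}\quad\begin{cases}=1,&q=p,\\ \le1,&q<p,\\ \le\epsilon_0,&q>p.\end{cases}$$

The first case holds by construction. The second holds because $\Gamma_{ij}\le1$ and $\pi_0\ge\pi_1\ge\cdots$. The third follows from maximality, by comparison with the sequence in which $j_p,\dots,j_{q-1}$ are omitted. Every permutation other than the identity uses an entry with $q>p$. Therefore

$$|\det W|\ge(1-m!\,\epsilon_0)\pi_l=\pi_l/2 .$$

The matrix $H^{1/2}W$ has the column $r$ and, for each $j\ne i$, one column in $\lambda_j^{-1/2}Z$ or in $\gamma^{-1}\lambda_j^{-1/2}Z$. Since $\gamma\ge1$,

$$(\det H)^{1/2}\,\pi_l/2\le[r]\prod_{j\ne i}\lambda_j^{-1/2}.$$

Thus $\lambda_i^{-1/2}\pi_l\le2[r]/\det H$, which we insert into (7). $\square$

**Decomposition of $K$.** Let $J$ range over the sets of $n_u-1$ rows of $G$. Let $g_J(t)$ be the normalized vector product of these rows, with $g_J=0$ if they are dependent and $g_\emptyset=1$ if $n_u=1$. The Cauchy–Binet formula for the adjugate of $G^T\mathbf DG$ gives

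$$K=\sum_J\omega_Jg_Jg_J^T,\qquad\omega_J\ge0,$$

where we take $\omega_J=0$ if $g_J=0$. For $\zeta=(t,J)$ put

$$a_\zeta=Ag_J,\qquad s_\zeta=g_J^Tc-a_\zeta^T\nu,\qquad R_\zeta=(\mu^2+s_\zeta^2)^{1/2}.$$

Integration over $\zeta$ includes summation over $J$. The vectors $a_\zeta$ do not depend on $\nu$ or $\mu$.

**Lemma 6.** *On the central path,*

$$\kappa(v(\mu))\lesssim\bar\kappa(\mu,d):=1+\frac1{\det H}\int|\det(a_{\zeta_1},\dots,a_{\zeta_m})|\,\frac1{R_{\zeta_1}}\prod_{j=2}^m\frac{\mu}{R_{\zeta_j}^2}\;\mathrm d\zeta_1\cdots\mathrm d\zeta_m .$$

*Proof.* By (4) and Lemma 3, $\kappa\lesssim\|\mathbf 1\|_v$, so it suffices to estimate this norm.

From $\mathbf D=\mu\mathbf w^{-2}$ and (2) we get $\omega_J\le|K|\lesssim1/\mu$. Since $\mathbf D^{-1}-GKG^T$ is positive semidefinite, we also have

$$\omega_Js_\zeta^2\le\eta^TGKG^T\eta\le n_\eta\mu,\qquad\omega_J(\eta_iG_ig_J)^2\le\eta_i^2G_iKG_i^T\le\mu$$

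for each row $G_i$. Consequently,

$$\omega_J\lesssim\mu/R_\zeta^2,\qquad\omega_J|\eta_iG_ig_J|\le\sqrt{\mu\omega_J}\lesssim\mu/R_\zeta.\tag{8}$$

If $|f_j|\lesssim w_j$ for all $j$ and $S\in\mathcal S_v$, then $\mathbf w^{-1}Sf$ is bounded. Hence

$$\mu^{-1}\int BSf=\int AKF\qquad\text{with}\quad F=G^T\mathbf w^{-1}Sf,\quad\|F\|_\infty\lesssim1.\tag{9}$$

By Lemma 3 this applies to $f=B^T\xi$ with $|\xi|=1$. With (8) it follows that $HM(S)\xi$ belongs to

$$Z=\Big\{\int\phi(\zeta)\frac{\mu}{R_\zeta^2}a_\zeta\,\mathrm d\zeta:\ |\phi|\le C\Big\}.$$

Also by (8), the vector $r=\int BS\mathbf 1$ has the form $\int\phi(\zeta)\mu R_\zeta^{-1}a_\zeta\,\mathrm d\zeta$ with $|\phi|\le C$. Now (5), Lemma 3 and Lemma 5 give

$$\|\mathbf 1\|_v\lesssim1+\sup_{S}\frac{[r]}{\mu\det H}.$$

The claim follows from the multilinearity of the determinant. $\square$

**Theorem 2.** *Let Assumption 1 hold and let $0<\epsilon,\delta\le1$. From any centered starting point, Algorithm 1 with $\sigma^k=\theta/\kappa(v^k)$ reaches $\mu^k\le\epsilon$ in at most $\Lambda(\epsilon,d)<\infty$ steps, where*

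$$\int_{\mathcal R_\delta}\Lambda(\epsilon,\cdot)\le C\log\frac2\epsilon\,\log\frac2{\delta\epsilon}.$$

*The constant depends only on $m,n_u,n_\eta$ and $\alpha$.*

*Proof.* By Corollary 1 and Lemma 6, every step satisfies

$$\int_{\mu^{k+1}}^{\mu^k}\bar\kappa(\mu,d)\frac{\mathrm d\mu}\mu\gtrsim\sigma^k\kappa(v^k)=\theta .$$

We can therefore take $\Lambda(\epsilon,d)=1+C\int_\epsilon^1\bar\kappa(\mu,d)\,\mathrm d\mu/\mu$, which is finite since $\bar\kappa$ is continuous.

Fix $\mu$ and substitute $d=\Phi(\nu,\mu)$. By Lemma 1 and Tonelli's theorem,

$$\int_{\mathcal R_\delta}\bar\kappa(\mu,\cdot)\le|\mathcal R|+\int\!\!\int_{|\nu|\le C/\delta}|\det(a_{\zeta_1},\dots,a_{\zeta_m})|\frac1{R_{\zeta_1}}\prod_{j=2}^m\frac\mu{R_{\zeta_j}^2}\,\mathrm d\nu\,\mathrm d\zeta_1\cdots\mathrm d\zeta_m .$$

The remaining determinant is, in modulus, the Jacobian of the affine map $\nu\mapsto(s_{\zeta_1},\dots,s_{\zeta_m})$. The inner integral is thus at most

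$$\int_{|s|\le C/\delta}\frac{\mathrm ds}{\sqrt{\mu^2+s^2}}\ \Big(\int_{\mathbb R}\frac{\mu\,\mathrm ds}{\mu^2+s^2}\Big)^{m-1}\lesssim\log\frac2{\delta\mu}.$$

Integration over $\zeta_1,\dots,\zeta_m$ and $\mu$ completes the proof. $\square$

In particular, if the target is random with a bounded density supported in $\mathcal R_\delta$, the expected number of Newton steps is $\mathcal O(\log^2(1/\epsilon))$, in function space and uniformly over all grids.

## 5 Classic Continuation

The second logarithm in Theorem 2 comes from integrating $1/|s|$. For bound constraints the relevant kernel is the odd function $1/s$, and the logarithm can cancel.

In this section the constraints are $-1\le u_j\le1$, each listed once. All pointwise formulas then decouple over the components of $u$. We write them for one component, denote the corresponding column of $A$ by $a$, and let integrals include the sum over the components. Constants may now depend on the problem and on the target.

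With $s=c-a^T\nu$ and $R=(\mu^2+s^2)^{1/2}$, the pointwise solution from Lemma 1 is

$$u=-\frac s{\mu+R},\qquad\eta_\pm=\frac{\mu+R\pm s}2,\qquad K=\frac\mu{R(\mu+R)}\asymp\frac\mu{R^2}.$$

Differentiation at fixed $s$ gives $\partial_\mu u=Ks/\mu$ and

$$\big|\partial_\mu u-s^{-1}\chi_{\{|s|>\mu\}}\big|\lesssim K,\qquad|\partial_s\partial_\mu u|\lesssim K/\mu,\tag{10}$$

where $\chi$ denotes an indicator function. The optimal value $V(d)$ of (1) is convex in $d$, with conjugate $g(\nu)=\int|c-a^T\nu|$.

**Theorem 3.** *For bound constraints, assume there are $\nu^*\in\mathbb R^m$ and $\beta>0$ such that, with $s^*=c-a^T\nu^*$,*

$$g(\nu^*+\xi)\ge g(\nu^*)+d^T\xi+|\xi|^2/\beta\qquad\text{for }|\xi|\le1/\beta,\tag{11}$$

$$\frac1r\int_{|s^*|\le r}|a|+\Big|\int_{|s^*|>r}\frac a{s^*}\Big|\le\beta\qquad\text{for all }r>0.\tag{12}$$

*Then $\kappa(v(\mu))$ is bounded on $(0,1]$. Hence, from a centered starting point, Algorithm 1 with any sufficiently small constant stepsize $\sigma>0$ is well defined, and the duality gap after $k$ steps is at most $2n_\eta(1-\sigma)^k$.*

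*Proof.* By (12), $a=0$ almost everywhere on $\{s^*=0\}$. Thus $g$ is differentiable at $\nu^*$, and (11) gives

$$d=-\int a\operatorname{sgn}s^*=\lim_{\mu\to0}\Phi(\nu^*,\mu).$$

A dyadic decomposition in $|s^*|$ and (12) show that $\int|a|K\lesssim1$ at $\nu^*$. By (10) and (12),

$$|\partial_\mu\Phi(\nu^*,\mu)|\lesssim1,\qquad\text{and so}\quad|\Phi(\nu^*,\mu)-d|\lesssim\mu.\tag{13}$$

Next we locate the central path. For $0<|\xi|\le1/\beta$ put $\ell=a^T\xi$. Then

$$\frac{|\xi|^2}\beta\le\int\big(|s^*-\ell|-|s^*|+\ell\operatorname{sgn}s^*\big)\le2\int_{0<s^*/\ell<1}|\ell| .$$

Let $\gamma=1/(4\beta^2)$. By (12), the times with $|\ell|\le\gamma|\xi|$ contribute at most $|\xi|^2/(2\beta)$ to the right hand side. Hence

$$\int_{T_\xi}|\ell|\ge\frac{|\xi|^2}{4\beta},\qquad T_\xi=\{0<s^*/\ell<1,\ |\ell|>\gamma|\xi|\}.\tag{14}$$

Take $|\xi|=L\mu$ with $L\ge1/\gamma$ and $\mu\le1/(L\beta)$. On $T_\xi$, the number $s^*-2\ell$ has modulus greater than $\mu$ and sign opposite to that of $s^*$. Replacing $s^*$ by $s^*-2\ell$ thus changes $u$ by at least $1/3$ on $T_\xi$. Since $u$ is decreasing in $s$, (13) and (14) give

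$$\xi^T(\Phi(\nu^*+2\xi,\mu)-d)\ge\frac{|\xi|^2}{12\beta}-C\mu|\xi| .$$

For a sufficiently large fixed $L$ this is positive in every direction. By monotonicity of $\Phi$, it follows that $|\nu(\mu)-\nu^*|\le2L\mu$.

Consequently, $K$ changes by at most a constant factor on the segment from $\nu^*$ to $\nu(\mu)$. At $\nu(\mu)$ we therefore have $\int|a|K\lesssim1$ and, by (10) and (13), $|\partial_\mu\Phi|\lesssim1$. On $T_\xi$ we have $K\gtrsim1/\mu$ and $|\ell|>\mu$, so (14) yields $\xi^TH\xi\gtrsim|\xi|^2$. Since $\nu'(\mu)=-H^{-1}\partial_\mu\Phi$, we have shown

$$\int|a|K+|H^{-1}|+|\nu'(\mu)|\lesssim1\tag{15}$$

for small $\mu$. By continuity, (15) holds on all of $(0,1]$.

The functions $\eta_\pm$ are Lipschitz in $(s,\mu)$, so $\|\eta'(\mu)\|_\infty\lesssim1$. Since $\mu v'(\mu)$ solves (3) with $f=\mathbf 1$, we have $\mathbf 1-p=w*\eta'(\mu)$. Thus $f=p*(\mathbf 1-p)$ satisfies $|f_j|\lesssim w_j$. By (9) and (15), both $\mu^{-1}\int BSf$ and $M(S)$ are uniformly bounded, and (5) gives $\|f\|_v\lesssim1$. The statement on the algorithm follows by induction from Corollary 1. $\square$

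Conditions (11) and (12) hold in the classical bang-bang situation, where the data are $C^2$, the zeros $t_j$ of $s^*$ are simple and lie in $(0,1)$, and the vectors $a(t_j)$ span $\mathbb R^m$. The next theorem requires no knowledge of the switching structure.

**Typical targets.** We use two classical results. First, for a finite measure $\rho$ on $\mathbb R$ put

$$F_\rho(y)=\sup_{r>0}\Big(\frac{\rho([y-r,y+r])}r+\Big|\int_{|x-y|>r}\frac{\mathrm d\rho(x)}{x-y}\Big|\Big).$$

The weak type estimates for the maximal function and the maximal Hilbert transform state that $|\{F_\rho>\lambda\}|\le C\rho(\mathbb R)/\lambda$ with an absolute constant (see MATTILA [8, Chapters 2 and 20]).

Second, by Alexandrov's theorem, at almost every $d$ the function $V$ has a second order expansion, and $\nabla V$ has the corresponding first order expansion (see ROCKAFELLAR AND WETS [11, Chapter 13]). We denote the Hessian by $V''(d)$.

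**Theorem 4.** *For bound constraints, the conclusion of Theorem 3 holds*

1. *for almost every $d$ at which $V''(d)$ is nonsingular, provided that $\int_{a\ne0}\big|\log|a|\big|<\infty$;*
2. *for almost every $d\in\mathcal R$, provided that $c$ and $A$ are analytic on $[0,1]$ and that, for every $\nu$, no component of $c-A^T\nu$ vanishes identically.*

*Proof.* Analytic data satisfy the integrability condition of part 1. We first show that this condition implies (12), with some $\beta$, for all $\nu^*$ outside a null set $\mathcal N$.

By Fubini's theorem, $\log|a^T\xi|$ is integrable over $\{a\ne0\}$ for almost every $\xi$. After a linear change of coordinates we may thus assume that each component satisfies $|a_i|\le1$ and $\int_{a_i\ne0}\big|\log|a_i|\big|<\infty$.

Fix $i$ and all coordinates of $\nu^*$ except $\nu_i^*$. Where $a_i\ne0$, write $s^*=a_i(t)(x(t)-\nu_i^*)$. For $k\ge0$ let $T_k=\{2^{-k-1}<|a_i|\le2^{-k}\}$, and let $\rho_k$ be the image under $x$ of the Lebesgue measure on $T_k$. On $T_k$, the condition $|s^*|>r$ means $|x-\nu_i^*|>r/|a_i|$, and this threshold lies in $[2^kr,2^{k+1}r)$. Hence

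$$\frac1r\int_{|s^*|\le r}|a_i|+\Big|\int_{|s^*|>r}\frac{a_i}{s^*}\Big|\le C\sum_kF_{\rho_k}(\nu_i^*)\qquad\text{for all }r>0 .$$

On a bounded interval $I$, the weak type estimate gives

$$\int_I\min\{F_{\rho_k},1\}\le2^{-k}|I|+Ck|T_k|.$$

The right hand side is summable in $k$. Since each $F_{\rho_k}$ is finite almost everywhere, so is $\sum_kF_{\rho_k}$. Fubini's theorem, applied for each $i$, yields the null set $\mathcal N$.

Wherever $V''(d)$ exists, $V$ is locally bounded above by its tangent plane plus a quadratic term. By conjugation, (11) holds with $\nu^*=\nabla V(d)$. It remains to show that $\nabla V(d)\in\mathcal N$ only for a null set of the targets in question.

In part 1, the set where $V''$ is nonsingular is a countable union of sets on each of which $|\nabla V(d)-\nabla V(d')|\ge|d-d'|/j$ for some $j$. On each of them the preimage of $\mathcal N$ is null.

In part 2, $g$ is differentiable everywhere, so $d=\nabla g(\nu^*)$. The gradient $\nabla g$ is a signed sum of values of an analytic primitive of $a$, taken at the endpoints and at the sign changes of $s$. On every ball it is therefore globally subanalytic, and hence $C^1$ on each member of a finite partition into submanifolds (see VAN DEN DRIES AND MILLER [4]). It follows that $\nabla g(\mathcal N)$ is null. $\square$

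## 6 Lower Bounds

All examples use the system $\dot y=u$, $y(0)=0$, $y(1)=d$, $|u|\le1$. Thus $m=n_u=1$ and $A=1$.

A *short step sequence* consists of interior points $v^k$ and parameters $\mu^k$ with $\mu^0=1$ and

$$\tfrac12\mu^k\le\mu^{k+1}\le\mu^k,\qquad\tfrac34\mu^k\le\tau^k\le\tfrac54\mu^k,\qquad\eta^{k+1}*w^k\le4\mu^k.\tag{16}$$

The last condition holds for every Newton step towards a parameter $\hat\mu\le\mu^k$ with damping factor $\lambda\in(0,1]$, because then

$$\eta^{k+1}*w^k+\eta^k*w^{k+1}=2\tau^k+\lambda(\hat\mu\mathbf 1-\tau^k).$$

In particular, the iterates of Corollary 1 form a short step sequence.

**Theorem 5.** *In each of the following cases there is a constant $C$ such that, for all sufficiently small $\epsilon$, every short step sequence with $\mu^k\le\epsilon$ satisfies the stated bound.*

1. *If $c(t)=t^j(1-2t)$ with an integer $j\ge2$, and $d=0$, then $k\ge\epsilon^{-(j-1)/(2j-1)}/C$.*
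2. *If $c(t)=\max\{0,2t-1\}$, then $k\ge\log(1/\epsilon)/(Cd)$, uniformly for $\epsilon^{1/8}\le d\le\epsilon^{1/16}$. The mean number of steps over $|d|\le1/2$ is therefore at least of order $\log^2(1/\epsilon)$.*
3. *If $c(t)=t$, the constraint $u\ge-1$ is listed twice, and $d\in(-1,1)$ is fixed, then $k\ge\log^2(1/\epsilon)/C$.*

*Proof.* We first locate the multiplier of an iterate with small $\mu$. Let $\tau_+$ and $\tau_-$ be the complementarity products of the upper and the lower bound, where in case 3 the two copies of the latter are added. Then

$$s=c-\nu=\frac{\tau_-}{1+u}-\frac{\tau_+}{1-u}.$$

With $\tau_\pm$ frozen, this defines $u$ as a decreasing function of $s$. Thus $\Psi(\nu)=\int u$ is increasing, and the multiplier is the solution of $\Psi(\nu)=d$. Now $1-u\asymp1$ where $s\ge0$, and $1+u\asymp1$ where $s<0$. Writing $\Theta(x)$ for a positive quantity comparable to $x$, we obtain

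$$\Psi(\nu)=|\{s<0\}|-|\{s\ge0\}|+\int_{s\ge0}\frac{\tau_-}{s+\Theta(\mu)}-\int_{s<0}\frac{\tau_+}{|s|+\Theta(\mu)}.\tag{17}$$

*Case 1.* Put $\nu=-\rho$ with $\rho\ge\mu$ small. The only zero of $s$ is simple and lies at $1/2+\Theta(\rho)$. On $[0,1/4]$ we have $s\asymp t^j+\rho$. Hence

$$\Psi=-\Theta(\rho)+\Theta(\mu\rho^{1/j-1})+\mathcal O(\mu\log(1/\mu)).$$

This changes sign between two constant multiples of $\mu^{j/(2j-1)}$. Thus the multiplier has $\rho\asymp\mu^{j/(2j-1)}$.

*Case 2.* Consider $\epsilon/2\le\mu\le\epsilon^{1/2}$, and put $\nu=d+\rho$ with $0\le\rho\le d$. On $[0,1/2]$ we have $s=-\nu$. Hence

$$\Psi-d=\rho-\Theta(\mu/d)+\mathcal O(\mu\log(1/\mu)).$$

Both $\mu/d^2$ and $d\log(1/\mu)$ tend to zero uniformly as $\epsilon\to0$. Thus $\rho\asymp\mu/d$.

*Case 3.* Put $\nu=(1+d)/2-\rho$ with small $\rho\ge0$. Here $\tau_-\ge\frac32\mu$ and $\tau_+\le\frac54\mu$, so the logarithmic parts of the two integrals in (17) do not cancel:

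$$\Psi-d=-2\rho+\Theta(\mu\log(1/\mu)).$$

Thus $\rho\asymp\mu\log(1/\mu)$.

Next we bound the progress of one step. In all three cases $s^k$ is continuous and has a zero, so $|s^k|\le\mu^k$ on a set of positive measure. On this set $w^k\gtrsim1$, and (16) gives $\eta^{k+1}\lesssim\mu^k$. Hence $|s^{k+1}|\lesssim\mu^k$ there. Since $s^{k+1}-s^k$ is the constant $\nu^k-\nu^{k+1}$,

$$|\rho^{k+1}-\rho^k|\lesssim\mu^k.$$

Define $\varphi(\rho)$ in the three cases as

$$\rho^{1/j-1},\qquad d^{-1}\log(1/\rho),\qquad\log^2(1/\rho),$$

respectively. In each case $|\varphi'|\asymp1/\mu^k$ between $\rho^k$ and $\rho^{k+1}$, so $\varphi(\rho^k)$ grows by at most a constant per step.

We count the steps from the first iterate below a small fixed threshold for $\mu$, or below $\epsilon^{1/2}$ in case 2, to the first iterate with $\mu\le\epsilon$. By (16), both parameters are within a factor 2 of their thresholds. The increase of $\varphi$ between these iterates gives the three bounds. The statement on the mean follows by integrating $1/d$ over $[\epsilon^{1/8},\epsilon^{1/16}]$. $\square$

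**Remark 2.** In case 1, replace $c$ by its cell averages on a uniform grid with $N$ cells. As long as $\mu\ge1/(2N)$, this changes $s$ by $\mathcal O(\mu)$. By monotonicity it changes $\rho$ by $\mathcal O(\mu)$ as well, and the proof goes through. Reaching $\mu\le1/N$ therefore takes at least order $N^{(j-1)/(2j-1)}$ steps, although the continuous problem is fixed.

## Conclusion

The linear convergence found in [16] does not survive even one terminal condition in the worst case. For fixed polynomial data, the number of short steps can grow with the mesh size at a power arbitrarily close to the exponent $1/2$ of the finite dimensional theory.

Under Assumption 1, averaging over the targets away from the boundary of the reachable set removes all dependence on the mesh. The price is one additional logarithm, and it cannot be avoided in general. For bound constraints and analytic data without singular arcs, a constant stepsize depending on the target works for almost every target.

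Whether the constant in Theorem 2 can be made polynomial in $m$, and whether Theorem 4 extends to all simple polytopes without redundant constraints, is left open.
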